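# ADAPTATION TO SPIKES WITHOUT A LOGARITHMIC PENALTY

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose a density consists of a smooth background and a compactly supported spike of unknown location, shape and frequency $\omega$. Both components have $r$ bounded derivatives, $r$ is known, and the density and background are bounded away from zero near the spike. Fan, Hall, Martin and Patil showed that, when $\omega=O(n^\epsilon)$ with $\epsilon<1$, wavelet thresholding has mean squared error $O\{(\omega n^{-1}\log n)^{2r/(2r+1)}\}$ at the spike. We construct a wavelet estimator for which the logarithm disappears, while the optimal rate is retained at every other fixed point. This holds for frequencies up to any fixed fraction of an explicit critical value, of size $n/\log n$. If the spike is nonzero at its centre, no estimator that is rate-optimal for the background has a larger critical value. In the transition zone we find the exact limiting risk and show that no such estimator can reduce it. The bounds are uniform over classes of shapes and allow the height of the spike to tend to zero.

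*Key words and phrases:* Convergence rate, Kullback–Leibler divergence, local adaptivity, phase transition, resolution, wavelet.

## 1. Introduction

### 1.1. Motivation

Fan, Hall, Martin and Patil (1999) proposed testing curve estimators on targets that become spikier as the sample size $n$ grows. In density estimation their model reduces to the case $a=1$ of

$$f=f_0+g,\qquad g(y)=a\,\gamma\{\omega(y-x_1)\},\tag{1.1}$$

where $f_0$ and $\gamma$ have $r$ bounded derivatives and $\omega$ may diverge. Put $\beta=2r/(2r+1)$. A statistician who knows $\omega$ can estimate $f(x_1)$ with mean squared error of size $(\omega/n)^\beta$. Their Theorem 2.1 states that, if $\omega=O(n^\epsilon)$ with $\epsilon<1$, a thresholded wavelet estimator with primary resolution level $p$ has error

$$O\big[(p/n)+\min\{(\omega/p)^{2r},(\omega n^{-1}\log n)^\beta\}\big].\tag{1.2}$$

When $p$ is suited to the background, this exceeds $(\omega/n)^\beta$ by a factor of up to $(\log n)^\beta$. Their Theorem 2.2 shows that (1.2) is sharp under mild conditions, so any improvement needs a different estimator.

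One might expect that no estimator can do better, since pointwise adaptation over Hölder classes is known to cost a logarithm. We show that in the model (1.1) the cost can be avoided, and we determine the frequency at which this ceases to be possible.

### 1.2. Estimating the roughness of a spike

Thresholding loses the logarithm because it discards coefficients that lie only a little above the noise level. A spike, however, has large coefficients at resolution $\omega$. If $f$ has $r$ derivatives, these give a lower confidence bound for the size of the $r$th derivative. That bound tells us how far the resolution may safely be raised, including levels at which no coefficient is significant.

Raising the resolution by a factor $2^i$ multiplies the variance by $2^i$. We may therefore do so wrongly with probability slightly less than $2^{-i}$. Our rule uses this allowance, and measures the evidence by a statistic that is nearly as powerful as the unknown likelihood ratio of $f$ to $f_0$.

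### 1.3. Main results

Let $0<a\le1$ and $1\le\omega\le na^2$, and put $\nu=na^2/\omega$. Assume that $\gamma$ is compactly supported with $L^2$ norm bounded away from zero, and that $f$ and $f_0$ are bounded densities, bounded away from zero near the spike. Let $D$ and $V$ be the mean and variance, under $f$, of the log-likelihood ratio of $f$ to $f_0$ for the whole sample. We construct an estimator, depending only on a wavelet of order $r$, whose mean squared error at $x_1$ is at most a constant multiple of

$$R=n^{-\beta}+a^2\nu^{-\beta}+a^2\,\Phi\bigg(\frac{\log(\omega/n^{1/(2r+1)})-D}{V^{1/2}}\bigg),\tag{1.3}$$

where $\Phi$ is the standard Normal distribution function (Theorem 2.1). If $\gamma(0)$ is bounded away from zero, then $R$ is also a local minimax lower bound for all estimators that attain the rate $n^{-\beta}$ at $f_0$ (Theorem 2.2).

When $a=1$ and $f_0$ and $\gamma$ are fixed, (1.3) has a transition at

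$$\omega_c=\frac{\mu n}{\beta\log n},\qquad \mu=\int\{f_0(x_1)+\gamma\}\log\{1+\gamma/f_0(x_1)\}.\tag{1.4}$$

If $\limsup\omega/\omega_c<1$, the error is $O\{(\omega/n)^\beta\}$. This removes the logarithm from (1.2) and enlarges the range of frequencies. If $\liminf\omega/\omega_c>1$, $\omega=o(n)$ and $\gamma(0)\neq0$, every estimator that is rate-optimal at $f_0$ is inconsistent in mean square at $x_1$. Theorem 2.3 gives the limiting risk between these regimes. Theorem 2.4 shows that the same estimator adapts to smoothness less than $r$, at the usual logarithmic price.

### 1.4. Background

Lepski (1990) and Brown and Low (1996) established the logarithmic price of pointwise adaptation. Local bandwidth rules that pay only this price were given by Lepski, Mammen and Spokoiny (1997) and Lepski and Spokoiny (1997). Gach, Nickl and Spokoiny (2013) treated local resolution levels for densities. Block thresholding removes the logarithm from integrated risk (Hall, Kerkyacharian and Picard (1998), Cai (1999)) and from risk averaged over sufficiently wide neighbourhoods (Cai and Low (2005)). The pointwise bounds in this literature retain a logarithm when the Hölder constant grows like a power of $n$, as it may in (1.1). We know of no earlier log-free adaptive bound for this model, or of an earlier determination of (1.3) or (1.4).

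Several of our ingredients are borrowed. Lower confidence bounds for roughness go back to Donoho (1988), and balancing the probability of a wrong choice against its variance is Lepski's idea. Our lower bound on $\int\gamma^2$ is related to the self-similarity conditions of Picard and Tribouley (2000) and Giné and Nickl (2010), although it constrains only one scale. The products $\prod\{1+v(X_i)\}$ used below occur in empirical likelihood (Owen (1988)) and as e-values (Larsson, Ramdas and Ruf (2025)). We penalize them by code length, following Barron and Cover (1991), and by weights modelled on Jaffard's (1991) description of pointwise smoothness. Rivera and Walther (2013) studied likelihood-ratio detection of bumps in densities. Our lower bound combines the constrained-risk viewpoint of Brown and Low with a Normal approximation to the log-likelihood ratio, as in Strassen (1962).

## 2. Estimators Based on Local Choice of Resolution

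### 2.1. Wavelet transforms

Let $\phi$ and $\psi$ be Daubechies' bounded, compactly supported father and mother wavelets, with $\int y^i\psi(y)\,dy=0$ for $0\le i<r$. From now on $p=n^{1/(2r+1)}$, so that $p/n=p^{-2r}=n^{-\beta}$. Put $p_k=2^kp$ and

$$\psi_{k\ell}(y)=p_k^{1/2}\psi(p_ky-\ell),\qquad K_k(x,y)=p_k\sum_\ell\phi(p_kx-\ell)\phi(p_ky-\ell).$$

The functions $\psi_{k\ell}$, for $k,\ell\in\mathbb Z$, form an orthonormal basis of $L^2(\mathbb R)$. Write $b_{k\ell}=\int f\psi_{k\ell}$ and $K_kF(x)=\int K_k(x,y)F(y)\,dy$. The operator $K_k$ reproduces polynomials of degree less than $r$, and

$$|K_k(x,y)|\le Cp_kI(p_k|x-y|\le C),\qquad (K_{k+1}-K_k)(x,y)=\sum_\ell\psi_{k\ell}(x)\psi_{k\ell}(y).\tag{2.1}$$

See Daubechies (1992) and Härdle, Kerkyacharian, Picard and Tsybakov (1998). Any wavelet pair with these properties may be used.

### 2.2. Empirical choice of resolution level

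Let $X_1,\ldots,X_n$, with $n\ge2$, be a random sample from $f$, and fix the point of estimation $x$. Define

$$t_{m\ell}=1+|p_mx-\ell|,\qquad w_{km\ell}=(p_k/p_m)^{1/2}\{1+(p_kt_{m\ell}/p_m)^r\}.\tag{2.2}$$

We regard level $k$ as adequate at $x$ if $n^{1/2}|b_{m\ell}|\le w_{km\ell}$ for all $m$ and $\ell$.

For an integer array $u=(u_{m\ell})_{m,\ell\in\mathbb Z}$ with finitely many nonzero entries, put

$$\begin{gathered}v_u=n^{-1/2}\sum u_{m\ell}\psi_{m\ell},\qquad \|u\|_k=\sum|u_{m\ell}|\,w_{km\ell},\\ \kappa(u)=2\sum_{u_{m\ell}\ne0}\log\{(1+|m|)\,t_{m\ell}\,(1+|u_{m\ell}|)\}.\end{gathered}\tag{2.3}$$

Since $\sum_m(1+|m|)^{-2}<3$ and $\sum_\ell t_{m\ell}^{-2}<4$,

$$\sum_ue^{-\kappa(u)}\le\prod_{m,\ell}\{1+2(1+|m|)^{-2}t_{m\ell}^{-2}\}\le e^{24}.\tag{2.4}$$

Let $\mathcal U$ be the set of arrays with $v_u>-1$ almost everywhere. The evidence against the adequacy of level $k$ is

$$\Lambda_k=\sup_{u\in\mathcal U}\Big[\sum_{i=1}^n\log\{1+v_u(X_i)\}-\|u\|_k-\kappa(u)\Big].\tag{2.5}$$

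Let $q$ be the largest integer with $p_q\le n$, and put $\tau(i)=i\log2+4\log i$ for $i\ge1$. Define $\hat k$ to be the largest $j\in\{0,\ldots,q\}$ such that

$$\Lambda_k\ge\tau(j-k)\quad\text{for all }0\le k<j.\tag{2.6}$$

The condition is vacuous for $j=0$. With $\hat f_k(x)=n^{-1}\sum_iK_k(x,X_i)$, our estimator is $\hat f(x)=\hat f_{\hat k}(x)$.

### 2.3. Upper bounds to mean squared error

Consider (1.1) with $0<a\le1$ and $1\le\omega\le na^2$, so that $1\le\nu\le n$. For a constant $B\ge1$, assume that

$$f_0\text{ and }f\text{ are densities bounded by }B,\text{ and both are at least }B^{-1}\text{ on }\{g\ne0\}\cup[x_1-B^{-1},x_1+B^{-1}];\tag{2.7}$$

$$\gamma=0\text{ outside }[-B,B],\qquad \max_{0\le i\le r}\|\gamma^{(i)}\|_\infty\le B,\qquad \int\gamma^2\ge B^{-1};\tag{2.8}$$

$$f_0\text{ has }r\text{ derivatives, each bounded by }B,\text{ on }[x-B^{-1},x+B^{-1}].\tag{2.9}$$

Everything except $B$ and $r$ may depend on $n$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $B$ and the wavelet.

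Let $h=g/f_0$ where $g\ne0$, and $h=0$ elsewhere. The log-likelihood ratio of $f$ to $f_0$ is $S=\sum_i\log\{1+h(X_i)\}$. Put

$$D=E(S),\quad V=\mathrm{Var}(S),\quad\lambda=\log(\omega/p),\quad z=(D-\lambda)/V^{1/2}.\tag{2.10}$$

Both $D$ and $V$ lie between $c\nu$ and $C\nu$ (Lemma 3.3).

**Theorem 2.1.** *Assume* (2.7)–(2.9), *and let* $T=1+\omega|x-x_1|$. *Then*

$$E\{\hat f(x)-f(x)\}^2\le C\{n^{-\beta}+a^2(\nu T)^{-\beta}+a^2T^{-2}\Phi(-z)\}.\tag{2.11}$$

*In particular, the mean squared error at* $x=x_1$ *is at most* $CR$.

**Remark 2.1.** *Rate at the spike.* Since $\lambda\le\log n$, we have $z\ge c\nu^{1/2}$, and so $\Phi(-z)\le C/\nu$, once $\nu$ exceeds a large multiple of $\log n$. For $a=1$ and $\omega=o(n/\log n)$ it follows that

$$E\{\hat f(x_1)-f(x_1)\}^2=O\{(\omega/n)^{2r/(2r+1)}\}.$$

This is the order obtained by minimizing (1.2) over the primary resolution level with $\omega$ known.

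**Remark 2.2.** *Rate at other points.* If $|x-x_1|$ is bounded away from zero, then so is $T/\omega$. The second term in (2.11) is then $O(n^{-\beta})$, and the third is $O\{\nu\Phi(-z)/n\}=O(n^{-1}\log n)$. So the error is $O(n^{-\beta})$ for all permitted $a$ and $\omega$. If (2.9) holds at every $x$, then $CR$ bounds the error uniformly in $x$. We do not claim that (2.11) is sharp at intermediate distances from $x_1$.

**Remark 2.3.** *Several spikes.* Condition (2.9) is local. Suppose there are finitely many spikes, at fixed distinct locations and with diverging frequencies. We may then absorb into $f_0$ all but the one nearest to $x$. Thus $\hat f$ attains at each spike the bound appropriate to that spike.

### 2.4. Lower bounds and the critical frequency

Write $E_0$ and $P_0$ for expectation and probability under $f_0$. We compare $\hat f$ with all estimators $\tilde f$ that satisfy

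$$E_0\{\tilde f(x_1)-f_0(x_1)\}^2\le C_1n^{-\beta}\exp(\nu^{1/3})\tag{2.12}$$

for a constant $C_1$. These include estimators that attain the rate $n^{-\beta}$ when the spike is absent, as $\hat f$ does by Theorem 2.4 below. Put $\varepsilon=\nu^{-1/11}\Phi(-z)+\nu^{-1}$.

**Theorem 2.2.** *Assume* (2.7)–(2.9) *with* $x=x_1$, *and allow constants to depend also on* $C_1$.

(a) *Every estimator satisfying* (2.12) *has*

$$E\{\tilde f(x_1)-f(x_1)\}^2\ge a^2\{\gamma(0)^2\Phi(-z)-C\varepsilon\}.\tag{2.13}$$

(b) *Suppose* $|\gamma(0)|\ge B^{-1}$. *There is a density* $f^\dagger$ *of the form* (1.1), *with the same* $a,\omega,x_1$ *and satisfying* (2.7)–(2.9) *with* $2B$ *in place of* $B$, *that has the following property. The larger of the mean squared errors at* $x_1$ *under* $f$ *and* $f^\dagger$ *is at least* $cR$ *for every estimator satisfying* (2.12), *and is at most* $CR$ *for* $\hat f$.

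Our estimator also attains the constant in (2.13).

**Theorem 2.3.** *Assume* (2.7)–(2.9) *with* $x=x_1$. *If* $\nu\to\infty$ *and* $a^2n^\beta\to\infty$, *then*

$$E\{\hat f(x_1)-f(x_1)\}^2=a^2\{\gamma(0)^2\Phi(-z)+o(1)\}.\tag{2.14}$$

**Corollary 2.1.** *Let* $a=1$, *let* $f_0,\gamma,x_1$ *be fixed, and assume* (2.7)–(2.9) *with* $x=x_1$. *Let* $\omega\to\infty$ *with* $\omega=o(n)$. *Define* $\mu$ *and* $\omega_c$ *by* (1.4), *and put* $\sigma^2=\int\{f_0(x_1)+\gamma\}\log^2\{1+\gamma/f_0(x_1)\}$. *Then the mean squared error of* $\hat f(x_1)$

1. *is* $O\{(\omega/n)^\beta\}$ *if* $\limsup\omega/\omega_c<1$;
2. *tends to* $\gamma(0)^2\,\Phi\{t(\beta\mu)^{1/2}/\sigma\}$ *if* $\omega=\omega_c\{1+t(\log n)^{-1/2}\}$ *for fixed real* $t$;
3. *tends to* $\gamma(0)^2$ *if* $\liminf\omega/\omega_c>1$.

*In cases 2 and 3, no estimator satisfying* (2.12) *has a smaller lower limit.*

To derive the corollary, change variables in $D$ and $V$ and use the Lipschitz continuity of $f_0$ near $x_1$. This gives

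$$D=\nu\{\mu+O(\omega^{-1})\},\qquad V=\nu\{\sigma^2+O(\omega^{-1})\},\qquad\lambda=\beta\log n-\log\nu.$$

In the three cases, respectively, $z/\nu^{1/2}$ has a positive lower limit, $z\to-t(\beta\mu)^{1/2}/\sigma$, and $z\to-\infty$. Now apply Theorems 2.1–2.3.

**Remark 2.4.** *Stability of the critical frequency.* When $a=1$ and $\omega$ is of size $\omega_c$, the factor $\exp(\nu^{1/3})$ in (2.12) exceeds every power of $\log n$. So $\omega_c$ cannot be increased by accepting a logarithmic loss on the background.

**Remark 2.5.** *Relation to the classical price of adaptation.* Fix the Hölder constant $a\omega^r=n^\alpha$, where $0<\alpha<r$, and choose $a$ and $\omega$ so that $\nu$ is a small multiple of $\log n$. Then $z<0$. If $\gamma(0)\ne0$, (2.13) exceeds $a^2\nu^{-\beta}$ by a factor of size $(\log n)^\beta$. This recovers the classical penalty, which is caused by spikes too weak to be detected.

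### 2.5. The case of unknown smoothness

The next result does not assume (1.1). It shows that $\hat f$ keeps the type of guarantee available for Lepski's method.

**Theorem 2.4.** *Let* $f$ *be a density bounded by* $B$. *Suppose that, for some* $0<s\le r$, $L>0$ *and polynomial* $Q$ *of degree less than* $r$,

$$|f(y)-Q(y)|\le L|y-x|^s\quad\text{for all }y.\tag{2.15}$$

*Put* $p_\circ=(nL^2)^{1/(2s+1)}$ *and* $N=1+\max\{0,\log_2(p_\circ/p)\}$. *Then, with* $C$ *depending also on* $s$,

$$E\{\hat f(x)-f(x)\}^2\le C\{n^{-\beta}+(p_\circ/n)N^{2s/(2s+1)}\}.$$

For fixed $L$, the rate is $n^{-\beta}$ when $s=r$ and $(n^{-1}\log n)^{2s/(2s+1)}$ when $s<r$.

## 3. Proofs

We begin with two lemmas that hold for general densities. If a function $F$ satisfies (2.15) in place of $f$, then

$$n^{1/2}\Big|\int F\psi_{m\ell}\Big|\le C\Big(\frac{p_\circ}{p_m}\Big)^{1/2}\Big(\frac{p_\circ t_{m\ell}}{p_m}\Big)^s,\qquad|K_kF(x)-F(x)|\le CLp_k^{-s}.\tag{3.1}$$

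To see this, subtract $Q$ from $F$, and use (2.1) and the fact that $|y-x|\le Ct_{m\ell}/p_m$ on the support of $\psi_{m\ell}$. Put $Z_k=\hat f_k(x)-K_kf(x)$.

**Lemma 3.1.** *Under the conditions of Theorem* 2.4, $E(p_{\hat k})+nE(Z_{\hat k}^2)\le C(p+p_\circ)$.

**Proof.** We have $y^s\le1+y^r$ for $y\ge0$. So (3.1) gives $n^{1/2}|b_{m\ell}|\le C(p_\circ/p_k)^{1/2}w_{km\ell}$ whenever $p_k\ge p_\circ$. Hence there is an integer $k\ge0$, with $p_k\le C(p+p_\circ)$, such that $n^{1/2}|b_{m\ell}|\le w_{km\ell}$ for all $m,\ell$. For $u\in\mathcal U$,

$$E\prod_i\{1+v_u(X_i)\}=\Big(1+\int v_uf\Big)^n\le\exp(\|u\|_k).$$

By (2.4), $E\exp(\Lambda_k)\le e^{24}$. Therefore, by (2.6) and Markov's inequality,

$$P(\hat k=k+i)\le P\{\Lambda_k\ge\tau(i)\}\le C2^{-i}i^{-4},\qquad i\ge1.\tag{3.2}$$

This gives $E(p_{\hat k})\le Cp_k$.

For $j\le q$ put $W_j=(n/p_j)^{1/2}|Z_j|$. The variables $K_j(x,X_i)$ have absolute value and variance at most $Cp_j$, and $p_j\le n$. Bernstein's inequality gives $P(W_j>y)\le2\exp\{-cy^2/(1+y)\}$. Thus $E(W_j^2)\le C$, and $E\{W_j^2I(W_j>C'i)\}\le C4^{-i}$ for a large constant $C'$. Splitting according to whether $W_{k+i}\le C'i$, and using (3.2),

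$$nE(Z_{\hat k}^2)\le C\sum_{j=0}^kp_j+C\sum_{i\ge1}2^ip_k\,(i^2\,2^{-i}i^{-4}+4^{-i})\le Cp_k.\qquad\square$$

**Lemma 3.2.** *Let* $f$ *be a density bounded by* $B$. *There is a constant* $C_2$ *with the following property. If* $\rho=nb_{m\ell}^2\ge C_2\log\{2(1+|m|)t_{m\ell}\}$, *then, with probability at least* $1-C/\rho$, *we have* $\Lambda_k\ge c\rho$ *for all* $k$ *such that* $w_{km\ell}\le\rho^{1/2}/10$.

**Proof.** Let $u$ have the single nonzero entry $u_{m\ell}=\mathrm{sgn}(b_{m\ell})\lceil\theta\rho^{1/2}\rceil$, where

$$\theta=\min\{(20B)^{-1},(4B\|\psi\|_1\|\psi\|_\infty)^{-1}\}.$$

If $C_2$ is large, then $|u_{m\ell}|\le2\theta\rho^{1/2}$ and $\kappa(u)\le\theta\rho/5$. Since $|b_{m\ell}|\le B\|\psi\|_1p_m^{-1/2}$, we have $\|v_u\|_\infty\le1/2$. Moreover,

$$n\int v_uf\ge\theta\rho,\qquad n\int v_u^2f\le4B\theta^2\rho\le\theta\rho/5.$$

For $|v|\le1/2$ we have $\log(1+v)\ge v-v^2$ and $|\log(1+v)|\le2|v|$. So $\sum_i\log\{1+v_u(X_i)\}$ has mean at least $4\theta\rho/5$ and variance at most $\theta\rho$. By Chebyshev's inequality it exceeds $3\theta\rho/5$ with probability at least $1-C/\rho$. For the stated $k$ we have $\|u\|_k\le\theta\rho/5$, and so $\Lambda_k\ge\theta\rho/5$ on this event. $\square$

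Until the proof of Theorem 2.4, we assume (2.7)–(2.9).

**Lemma 3.3.** *Both* $D$ *and* $V$ *lie between* $c\nu$ *and* $C\nu$, *and*

$$|P(S<\lambda+y)-\Phi(-z)|\le C\varepsilon\quad\text{for }|y|\le\nu^{2/5}.\tag{3.3}$$

*If an event* $G$ *has* $P_0(G)\le C_1\nu\exp(\nu^{1/3}-\lambda)$, *then, with* $C$ *depending also on* $C_1$,

$$P(G^c)\ge\Phi(-z)-C\varepsilon.\tag{3.4}$$

**Proof.** We have $B^{-2}\le1+h\le B^2$ and $\int f_0h=\int g=0$. Hence

$$D=n\int f_0\{(1+h)\log(1+h)-h\}$$

is of exact order $n\int g^2=\nu\int\gamma^2$, and so of exact order $\nu$. Similarly, $V\le n\int f\log^2(1+h)\le C\nu$. Since $D\ge0$,

$$V=n\int f\{\log(1+h)-D/n\}^2\ge n\int_{g<0}f\log^2(1+h)\ge c\nu\int\gamma_-^2,$$

where $\gamma_-$ is the negative part of $\gamma$. Now $\int\gamma_-=\frac12\int|\gamma|\ge(2B^2)^{-1}$, so $\int\gamma_-^2\ge c$ by the Cauchy–Schwarz inequality.

For (3.3) we may assume that $\nu$ is large. We use the following consequence of Theorem 1 of Feller (1943). If $Y_i$ are independent, with zero means, total variance 1 and $|Y_i|\le d$, then

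$$\Big|P\Big(\sum Y_i<t\Big)\Big/\Phi(t)-1\Big|\le Cd(1+|t|)^3\quad\text{whenever }d(1+|t|)^3\le c,$$

with absolute constants. Apply this to $(S-D)/V^{1/2}$, with $d=C\nu^{-1/2}$ and $t=-z+y/V^{1/2}$. Note that $|t+z|\le C\nu^{-1/10}$.

If $|z|\le\log\nu$, the bound $|(\log\Phi)'(t)|\le C(1+|t|)$ shows that

$$P(S<\lambda+y)=\Phi(-z)\{1+O(\nu^{-1/10}\log\nu)\}.$$

If $|z|>\log\nu$, Bernstein's inequality shows that $P(S<\lambda+y)$ and $\Phi(-z)$ are both within $C/\nu$ of 0, or both within $C/\nu$ of 1. This proves (3.3).

Finally, $e^S$ is the likelihood ratio, so

$$P(G\cap\{S<\lambda-\nu^{2/5}\})\le\exp(\lambda-\nu^{2/5})P_0(G)\le C/\nu.$$

Together with (3.3), this gives (3.4). $\square$

The resolution at which we aim is

$$p_*=\{na^2(\omega/T)^{2r}\}^{1/(2r+1)}=\omega\,\nu^{1/(2r+1)}T^{-\beta}.\tag{3.5}$$

It satisfies $p_*/n=a^2(\nu T)^{-\beta}\le1$. Put $k_*=\log_2(p_*/p)$, so that $\lfloor k_*\rfloor\le q$. The next lemma is the main step.

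**Lemma 3.4.** *There is a constant integer* $M\ge0$ *such that, if* $T\le\nu$ *and* $j=\lfloor k_*\rfloor-M$, *then*

$$P(\hat k<j)\le P(S<\lambda+\nu^{2/5})+C/\nu.$$

**Proof.** We may assume that $j\ge1$ and that $\nu$ exceeds a large constant. We may also assume that $\lambda\le2D$, since otherwise Chebyshev's inequality makes the right-hand side at least 1. By (3.5), $|k_*\log2-\lambda|\le\log\nu$. Hence

$$-\log\nu\le\lambda\le C\nu,\qquad\tau(j)\le\lambda+C\log\nu.\tag{3.6}$$

*Step 1: bounds on coefficients.* Put $\zeta_m=p_m/\omega$ and $g_{m\ell}=\int g\psi_{m\ell}$. We have $\int|g|\le Ca/\omega$, $\|g'\|_\infty\le Ba\omega$ and $\int\psi=0$. Therefore

$$n^{1/2}|g_{m\ell}|\le C\nu^{1/2}\min(\zeta_m^{1/2},\zeta_m^{-3/2}).\tag{3.7}$$

At level $m$, at most $C(1+\zeta_m)$ of these coefficients are nonzero, and each nonzero one has $t_{m\ell}\le CT(1+\zeta_m)$. Also $p_*/\omega\le\nu$ and $(p_*/\omega)^{r+1/2}=\nu^{1/2}T^{-r}$. Substituting in (2.2),

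$$w_{km\ell}\le C\,2^{(k-k_*)/2}\nu^{1/2}(1+\zeta_m^{-1})^{r+1/2}\quad\text{if }k\le k_*\text{ and }g_{m\ell}\ne0.\tag{3.8}$$

By Taylor's theorem near $x$, and boundedness elsewhere, $f_0$ satisfies (2.15) with $s=r$ and $L=C$. So (3.1) gives

$$n^{1/2}\Big|\int f_0\psi_{m\ell}\Big|\le Cw_{0m\ell}.\tag{3.9}$$

*Step 2: evidence from one coefficient.* By (3.7), $n\sum_\ell g_{m\ell}^2\le C\nu\min(\zeta_m,\zeta_m^{-2})$. By Parseval's identity, $n\sum_{m,\ell}g_{m\ell}^2\ge\nu/B$. So levels with $c\le\zeta_m\le C$ carry at least half of the latter sum. They contain a bounded number of nonzero coefficients, and hence one of these has $n^{1/2}|g_{m\ell}|\ge2c_1\nu^{1/2}$, for a constant $c_1>0$.

For this pair $(m,\ell)$ and $0\le k\le j$, (3.8) gives $w_{km\ell}\le C2^{-M/2}\nu^{1/2}$. Choose $M$ so large that this bound is at most $c_1\nu^{1/2}/10$, and that the right-hand side of (3.9) is at most $c_1\nu^{1/2}$. Then $nb_{m\ell}^2\ge c_1^2\nu$. By (3.6), $(1+|m|)t_{m\ell}\le C\nu^2$. Lemma 3.2 now shows that, for a constant $c_2>0$ and with probability at least $1-C/\nu$,

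$$\Lambda_k\ge c_2\nu\quad\text{for }0\le k\le j.\tag{3.10}$$

If $\lambda\le c_2\nu/2$, then $\tau(j)\le c_2\nu$ by (3.6). In that case (3.10) implies $\hat k\ge j$, and the lemma follows.

*Step 3: approximating the likelihood ratio.* Suppose now that $\lambda>c_2\nu/2$. Then $\omega\ge e^\lambda\ge\nu^2$ and $k_*>\nu^{1/2}$. The support of $g$ lies within $(T+B)/\omega\le C/\nu$ of $x$. By (2.7) and (2.9),

$$f_0(x)\ge(2B)^{-1},\qquad|h-g/f_0(x)|\le C|g|/\nu.\tag{3.11}$$

Define $u_{m\ell}$ by rounding $n^{1/2}g_{m\ell}/f_0(x)$ towards zero. By (3.7), nonzero entries occur only when $c/\nu\le\zeta_m\le C\nu^{1/3}$. There are at most $C\nu^{1/3}$ of them. Each has $|u_{m\ell}|\le C\nu^{1/2}$, $|m|\le C\nu$ and $t_{m\ell}\le C\nu^{4/3}$. Using (3.8), we obtain

$$\kappa(u)\le C\nu^{1/3}\log\nu,\qquad\|u\|_k\le C\nu^{r+2}2^{(k-k_*)/2}\le1\quad\text{for }0\le k\le k_*-\nu^{1/2}.\tag{3.12}$$

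The wavelet coefficients of $v_u-g/f_0(x)$ are bounded in absolute value by $\min(n^{-1/2},C|g_{m\ell}|)$. Summing geometric series, and using $\omega/n\le1/\nu$,

$$n\|v_u-g/f_0(x)\|_2^2\le C\sum_m(1+\zeta_m)\min(1,\nu\zeta_m,\nu\zeta_m^{-3})\le C\nu^{1/3},$$

$$\operatorname{ess\,sup}|v_u-g/f_0(x)|\le C(\omega/n)^{1/2}\sum_m\min(\zeta_m^{1/2},\nu^{1/2}\zeta_m^{-1})\le C\nu^{-1/3}.$$

By (3.11) and $1+h\ge B^{-2}$, the same two bounds hold for $\xi=(v_u-h)/(1+h)$. In particular, $|\xi|\le1/2$ almost everywhere. Since $1+v_u=(1+h)(1+\xi)$, we have $u\in\mathcal U$ and

$$\sum_i\log\{1+v_u(X_i)\}=S+U,\qquad U=\sum_i\log\{1+\xi(X_i)\}.$$

Now $\int\xi f=\int(v_u-h)f_0=\int v_uf_0$. By (3.9) and (3.12), $n|\int v_uf_0|\le C\|u\|_0\le C$. Therefore

$$E(U)\ge n\int\xi f-n\int\xi^2f\ge-C\nu^{1/3},\qquad\mathrm{Var}(U)\le C\nu^{1/3}.$$

The summands of $U$ are bounded, so Bernstein's inequality gives

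$$P\{U<E(U)-\nu^{1/3}\}\le\exp(-c\nu^{1/3})\le C/\nu.$$

Thus, with probability at least $1-C/\nu$,

$$\Lambda_k\ge S-C\nu^{1/3}\log\nu\quad\text{for }0\le k\le k_*-\nu^{1/2}.\tag{3.13}$$

*Step 4: conclusion.* Suppose that (3.10) and (3.13) hold and that $S\ge\lambda+\nu^{2/5}$. Let $0\le k<j$. If $k\le k_*-\nu^{1/2}$, then (3.13) and (3.6) give $\Lambda_k\ge\tau(j)\ge\tau(j-k)$. Otherwise $j-k\le\nu^{1/2}$, and (3.10) gives $\Lambda_k\ge c_2\nu\ge\tau(j-k)$. So (2.6) holds, and $\hat k\ge j$. $\square$

**Proof of Theorem 2.1.** Put $\Delta_k=K_kg(x)-g(x)$, and write

$$\hat f(x)-f(x)=Z_{\hat k}+\{K_{\hat k}f_0(x)-f_0(x)\}+\Delta_{\hat k}.\tag{3.14}$$

The function $g$ satisfies (2.15) with $s=r$ and $L=Ca(\omega/T)^r$. When $T\le2B+2$ this is Taylor's theorem. When $T>2B+2$, take $Q=0$ and note that $|y-x|\ge T/(2\omega)$ wherever $g(y)\ne0$.

It follows that $f$ satisfies (2.15) with $s=r$ and $p_\circ\le C(p+p_*)$. By Lemma 3.1 and (3.1), the first two terms of (3.14) have second moments at most

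$$C(p+p_*)/n=C\{n^{-\beta}+a^2(\nu T)^{-\beta}\}.\tag{3.15}$$

Next we show that

$$|\Delta_k|\le C\min\{(p_*/n)^{1/2}(p_*/p_k)^r,\ a/T\}.\tag{3.16}$$

The first bound is (3.1). The second follows from (2.1) when $T\le2B+2$. When $T>2B+2$ we have $g(x)=0$, and $K_kg(x)=0$ unless $p_k\le C\omega/T$. In the latter case $|K_kg(x)|\le Cp_k\int|g|\le Ca/T$.

If $T>\nu$, then $\Delta_{\hat k}^2\le Ca^2T^{-2}\le Ca^2(\nu T)^{-\beta}$. If $T\le\nu$, then (3.16) and Lemmas 3.3 and 3.4 give

$$E(\Delta_{\hat k}^2)\le Cp_*/n+Ca^2T^{-2}P(\hat k<j)\le Cp_*/n+Ca^2T^{-2}\{\Phi(-z)+\nu^{-1}\}.$$

Since $T^{-2}\nu^{-1}\le(\nu T)^{-\beta}$, (2.11) follows. $\square$

**Proof of Theorem 2.2.** (a) Let $G=\{|\tilde f(x_1)-f_0(x_1)|>a/\nu\}$. We have $n^{-\beta}/a^2=e^{-\lambda}/\nu$, so (2.12) and Markov's inequality give $P_0(G)\le C_1\nu\exp(\nu^{1/3}-\lambda)$. On $G^c$,

$$\{\tilde f(x_1)-f(x_1)\}^2\ge a^2\{\gamma(0)^2-2B/\nu\}.$$

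Now (3.4) gives (2.13).

(b) Here $T=1$. Fix a smooth function $\chi$, supported in $[-B^{-1},B^{-1}]$, with $\chi(0)=1$ and $\int\chi=0$. For a small constant $\eta>0$, put

$$\bar p=\max(p,p_*),\qquad\delta(y)=\eta(\bar p/n)^{1/2}\chi\{\bar p(y-x_1)\},\qquad f^\dagger=f+\delta.$$

If $p_*<p$, regard $\delta$ as part of the background. Otherwise regard it as part of the spike, whose shape becomes $\gamma(y)+\eta\nu^{-\beta/2}\chi(\nu^{1/(2r+1)}y)$. In either case the function added to $f_0$ or $\gamma$ is bounded by $C\eta$, as are its first $r$ derivatives. So (2.7)–(2.9) hold with $2B$ when $\eta$ is small.

The Kullback–Leibler divergence between the two sample distributions is at most $n\int\delta^2/f\le B\eta^2\int\chi^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point argument shows that the larger of the two risks, $\mathcal R$ say, satisfies

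$$\mathcal R\ge\delta(x_1)^2/16\ge c(n^{-\beta}+a^2\nu^{-\beta}).$$

Part (a) gives $\mathcal R\ge ca^2\Phi(-z)-Ca^2/\nu$. These two bounds imply $\mathcal R\ge cR$.

For the assertion about $\hat f$, attach a dagger to the quantities (2.10) computed for $f^\dagger$. By Theorem 2.1 it suffices to show that, for large $\nu$,

$$\Phi(-z^\dagger)\le C\{\Phi(-z)+\nu^{-1}\}.\tag{3.17}$$

If $p_*<p$, then $\lambda<0$, so $z^\dagger\ge c\nu^{1/2}$ and (3.17) holds. Otherwise the background is unchanged, and we use

$$D=n\int\{f\log(f/f_0)-f+f_0\},\qquad V+D^2/n=n\int f\log^2(f/f_0).$$

On the support of $\delta$, each integrand has derivative $O(a)$ with respect to the value of $f$, as that value moves from $f$ to $f^\dagger$. Also $na\int|\delta|\le C\nu^{\beta/2}$ and $D+D^\dagger\le Cn$. Hence $|D^\dagger-D|+|V^\dagger-V|\le C\nu^{\beta/2}$, and

$$|z^\dagger-z|\le C\nu^{(\beta-1)/2}(1+|z|).$$

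If $|z|\le\log\nu$, the ratio $\Phi(-z^\dagger)/\Phi(-z)$ is therefore bounded. If $z>\log\nu$, then $z^\dagger>\frac12\log\nu$. If $z<-\log\nu$, then $\Phi(-z)\ge\frac12$. In each case (3.17) holds. $\square$

**Proof of Theorem 2.3.** By (3.15), the first two terms of (3.14) have second moments $o(a^2)$. It remains to evaluate $E(\Delta_{\hat k}^2)$.

Let $G=\{p_{\hat k}>\omega/\nu\}$. Lemma 3.1, applied to $f_0$, gives $P_0(G)\le Cp\nu/\omega=C\nu e^{-\lambda}$. By Lemmas 3.3 and 3.4,

$$P(G^c)\ge\Phi(-z)-o(1),\qquad P(\hat k\ge j)\ge1-\Phi(-z)-o(1).$$

These two events are disjoint for large $\nu$, since $p_j\ge2^{-M-1}\omega$. So both inequalities are equalities up to $o(1)$, and the probability that neither event occurs is $o(1)$.

On $G^c$ we have $|K_{\hat k}g(x_1)|\le Cp_{\hat k}\int|g|\le Ca/\nu$, so that $\Delta_{\hat k}=-a\{\gamma(0)+O(\nu^{-1})\}$. By (3.16), $|\Delta_{\hat k}|\le Ca\nu^{-\beta/2}$ when $\hat k\ge j$, and $|\Delta_{\hat k}|\le Ca$ always. Therefore $E(\Delta_{\hat k}^2)=a^2\{\gamma(0)^2\Phi(-z)+o(1)\}$, which gives (2.14). $\square$

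**Proof of Theorem 2.4.** Lemma 3.1 bounds $E(Z_{\hat k}^2)$. By (2.1),

$$|K_{\hat k}f(x)-f(x)|\le|K_qf(x)-f(x)|+C\sum_{m=0}^{q-1}\ \sum_{\ell:\,\psi_{m\ell}(x)\ne0}p_m^{1/2}|b_{m\ell}|\,I(\hat k\le m).\tag{3.18}$$

The first term on the right is at most $C\min(1,Ln^{-s})\le C(p_\circ/n)^{1/2}$.

Each inner sum has a bounded number of terms. For these terms $t_{m\ell}\le C$, and so $w_{km\ell}\le C$ for $k\le m$. Suppose $\rho=nb_{m\ell}^2$ exceeds a large multiple of $m+1$. By Lemma 3.2, with probability at least $1-C/\rho$ we have $\Lambda_k\ge\tau(m+1)$ for all $0\le k\le m$, and hence $\hat k\ge m+1$. Whatever the size of $\rho$, it follows that

$$b_{m\ell}^2P(\hat k\le m)\le C\min\{b_{m\ell}^2,(m+1)/n\}.$$

By Minkowski's inequality and (3.1), the root mean square of the double sum in (3.18) is at most

$$C\sum_{m\ge0}\min\big[Lp_m^{-s},\{(m+1)p_m/n\}^{1/2}\big].$$

Use the second term of the minimum when $p_m\le p_\circ N^{-1/(2s+1)}$, in which case $m+1\le N$, and use the first term otherwise. Each of the resulting geometric series is at most $C(p_\circ/n)^{1/2}N^{s/(2s+1)}$. The theorem follows. $\square$
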